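# The Limits of Personalized Persuasion with Linear Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform chooses what a sender learns about a user, and the sender then chooses what the user learns about a product. With binary product quality, this problem is known to be equivalent to market segmentation. We study it in the standard linear persuasion model: quality has an arbitrary distribution on a bounded interval, users have finitely many purchase thresholds, and the sender maximizes sales, breaking ties as the platform asks. We characterize all attainable outcomes. They arise from splitting the population into users who always buy and *flat audiences*, which are uniform distributions rounded up to a set of thresholds. The main welfare conclusion of the binary case, efficiency with no gain to the sender, fails for some population under every non-binary prior. For finitely many quality levels and two user actions, the user-optimal policy is NP-hard to compute, but the whole Pareto frontier admits a fully polynomial approximation scheme with exact sender incentives. With three user actions there is no such scheme unless P = NP.

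## 1 Introduction

**Personalized persuasion.** A seller can use data about buyers to decide how much to tell each of them. Skeptical buyers must be shown convincing evidence, while eager buyers can be shown very little. A platform that holds the data therefore affects how well its users are informed, even if it knows nothing about the product.

Arieli, Madmon and Tennenholtz (2023), henceforth AMT, introduced this two-stage problem. With two quality levels and two actions, they reduced it to the market segmentation problem of Bergemann, Brooks and Morris (2015), henceforth BBM. The platform can then make the outcome efficient and hand the entire gain to the users. AMT extended the reduction to environments in which the sender always targets a single type and payoffs move between sender and user at a constant rate. They left open the general two-stage problem, naming in particular the case of more than two actions.

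These conditions generally fail in the standard model of persuading a privately informed receiver (Kolotilin, Mylovanov, Zapechelnyuk and Li, 2017). There, a user buys when expected quality reaches a private threshold. The sender can use excellent products to persuade skeptics and, at the same time, use mediocre products to persuade eager buyers. Her decision is a whole distribution of beliefs and no longer resembles a price. We ask what a platform can achieve in this model.

**Flat audiences.** BBM's analysis rests on equal-revenue markets, from which every market can be assembled. We find their counterpart for persuasion. Take a uniform distribution on an interval and round each point up to the next threshold in a chosen set. Every audience is a sum of such flat audiences and of users who always buy, and the decomposition preserves any given best response of the sender. The prior on quality determines where the intervals may start and which experiments are available, but it does not affect the shape of the pieces.

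**Our contribution.** Throughout, preferences are linear, there are finitely many types, and the sender breaks ties as the platform asks.

1. For an arbitrary prior, we characterize the audiences for which a given experiment is optimal, and hence all outcomes the platform can induce (Theorem 1).
2. With two actions, efficiency with no gain to the sender is attainable for all initially unwilling populations if and only if quality is binary (Theorem 2). With three quality levels, denying the sender a gain can cost users almost all of their surplus.
3. With two actions and finitely many quality levels, one polynomial-size linear program approximates every attainable outcome, type by type (Theorem 3). Exact optimization is NP-hard (Theorem 4).
4. The characterization extends to users who choose among several quantities. For a fixed number of quality levels, the problem is solvable in polynomial time with any number of actions (Proposition 1). When the number of levels is part of the input, three actions rule out a fully polynomial-time approximation scheme (FPTAS), unless P = NP (Theorem 5).

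The last item addresses AMT's open question within the linear model.

**Paper structure.** Section 2 reviews related work. Section 3 presents the model, the characterization and its welfare implications. Section 4 studies optimal policies, and Section 5 concludes. The hardness proofs and some technical arguments appear in the appendix.

## 2 Related Work

The closest work is AMT, whose one-shot timing we adopt. We do not study their repeated model. The idea of decomposing a population into pieces that make the decision maker indifferent is due to BBM.

The sender's problem for a fixed audience is well understood. We use the convex-function representation of experiments (Gentzkow and Kamenica, 2016; Kolotilin et al., 2017) and the duality of Kolotilin (2018) and Dworczak and Martini (2019). Lemma 2 is an instance of that duality. Candogan and Strack (2023) study privately informed receivers with many actions. Uniform distributions also serve to create indifference in maxmin persuasion (Sapiro-Gheiler, 2021). These papers do not consider a third party who splits the audience.

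Segmentation has been studied beyond BBM's setting for multiproduct sellers (Haghpanah and Siegel, 2022), randomized mechanisms (Ko and Munagala, 2022) and quality screening (Bergemann, Heumann and Wang, 2024). The closest in method is Deng, Li, Tang and Zhang (2026), who consider a seller with a private cost. They also pass from extremal markets to a flow formulation, and they obtain an exact polynomial-time algorithm. Our decomposition and network are different, and in our problem exact optimization is NP-hard. The geometric rounding in our algorithm is a standard device (see Woeginger, 2000).

With general preferences, persuading a receiver of unknown type is already hard (Castiglioni, Celli, Marchesi and Gatti, 2023). In our finite instances the sender solves a polynomial-size linear program, so the hardness comes from the platform's stage.

## 3 Persuasion Platforms with Many Quality Levels

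### 3.1 The Model

Quality $\omega$ has distribution $F$ on $[0,1]$, with mean $\mu$ and support $\Omega\supseteq\{0,1\}$. The finite set of user types is $\Theta\subset(0,1]$. If $\Omega$ is infinite, we assume $1\notin\Theta$. Types are independent of quality and have a full-support distribution $x^*$. A user of type $\theta$ gets $\omega-\theta$ from buying and $0$ otherwise, and buys when indifferent. The sender gets $1$ from a sale.

An *audience* is a vector $x\in\mathbb R_+^\Theta$. Write $V_x(m)=\sum_{\theta\le m}x(\theta)$. For a measure $H$ on $[0,1]$, let
$$u_H(r)=\int(m-r)^+\,dH(m).$$
We identify an *experiment* with the distribution $H$ of the posterior mean that it induces. It is standard that a distribution $H$ arises in this way if and only if $u_H\le u_F$ on $[0,1]$, with equality at $0$ (Gentzkow and Kamenica, 2016; Kolotilin, 2018). Under $H$, type $\theta$ gets $u_H(\theta)$ and the sender gets
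$$U_S(H;x)=\int V_x\,dH.$$
We call $H$ *optimal for $x$* if it maximizes this expression.

The platform commits to a signal about the type, and the sender chooses an experiment for each realization. We record the result as a *policy*: a finite list of segments $(x^i,H^i)$ such that $\sum_i x^i=x^*$ and $H^i$ is optimal for $x^i$. Its payoffs are
$$U_S=\sum_iU_S(H^i;x^i),\qquad v_\theta=\sum_i x^i(\theta)\,u_{H^i}(\theta).$$
A policy is *user-optimal* if it maximizes $U_P=\sum_\theta v_\theta$.

When $\Omega=\{0,1\}$, this is AMT's one-shot model up to a rescaling of each type's utility. Their type $\theta'$ has threshold $1/(1+\theta')$.

### 3.2 Flat Audiences

**Definition 1.** Let $a\in[0,1)$ and let $S=\{s_1<\dots<s_k\}$ be a nonempty subset of $\Theta\cap(a,1]$. Put $s_0=a$. The *flat audience* $x^{a,S}$ has mass $s_j-s_{j-1}$ at $s_j$, for $j=1,\dots,k$. We call $a$ its *cut*. An experiment $H$ *fits* $x^{a,S}$ if
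$$u_H(a)=u_F(a)\qquad\text{and}\qquad H\big((a,1]\setminus S\big)=0.$$

**Definition 2.** The unit mass $\mathbf e_\theta$ at type $\theta$ is *captive* under $H$ if $H([\theta,1])=1$.

A fitting experiment never pools qualities below the cut with qualities above it, and each posterior mean above the cut lands exactly on a threshold in $S$. Comparing the one-sided derivatives of $u_H$ and $u_F$ at $a$ gives
$$F((a,1])\le H((a,1])\le F([a,1]).\tag{1}$$

**Lemma 1.** Every experiment satisfies $U_S(H;x^{a,S})\le u_F(a)$, with equality if and only if $H$ fits $x^{a,S}$.

*Proof.* We have $V_{x^{a,S}}(m)\le(m-a)^+$, with equality exactly on $[0,a]\cup S$. Hence $U_S(H;x^{a,S})\le u_H(a)\le u_F(a)$, and equality throughout is the definition of fitting. ∎

**Theorem 1.** An experiment $H$ is optimal for an audience $x$ if and only if $x$ is a finite nonnegative combination of flat audiences that $H$ fits and unit masses that are captive under $H$. If $\Omega$ is finite, all cuts can be taken in $\Omega$.

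We call the terms of such a combination *pieces*. Applying the theorem to every segment describes all outcomes.

**Corollary 1.** Payoffs $(U_S,v)$ are attained by a policy if and only if there is a finite decomposition
$$x^*=\sum_l\beta_l\,x^{a_l,S_l}+\sum_{\theta}\kappa_\theta\,\mathbf e_\theta ,$$
with $\beta,\kappa\ge0$ and $\kappa_\theta=0$ for $\theta>\mu$, and there are experiments $H_l$ fitting $x^{a_l,S_l}$, such that
$$U_S=\sum_l\beta_lu_F(a_l)+\sum_\theta\kappa_\theta,\qquad v_\theta=\sum_l\beta_l\,x^{a_l,S_l}(\theta)\,u_{H_l}(\theta)+\kappa_\theta(\mu-\theta).$$

With binary quality the only cut is $0$. Targeting $s\in S$ then sells with probability $\mu/s$ to a mass $s$ of users, provided $s\ge\mu$. Flat audiences are thus BBM's equal-revenue markets under AMT's reduction.

### 3.3 Proof of Theorem 1

**Lemma 2.** For every audience $x$ there is a nondecreasing, convex, piecewise linear function $p\ge V_x$ on $[0,1]$ with $\int p\,dF=\max_HU_S(H;x)$. If $\Omega$ is finite, its kinks can be taken in $\Omega$.

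*Proof of Theorem 1.* If $x$ has the stated form, then $H$ is optimal for each piece and therefore for their sum.

Conversely, let $H$ be optimal for $x$. Put $V=V_x$ and write the function of Lemma 2 as
$$p(m)=c+\sum_l\beta_l(m-a_l)^+,\qquad c\ge0,\quad\beta_l>0,\quad a_l\in[0,1).$$
Both inequalities in $\int V\,dH\le\int p\,dH\le\int p\,dF$ are equalities. So $H$ is concentrated on the contact set $Z=\{m:p(m)=V(m)\}$, and $u_H(a_l)=u_F(a_l)>0$ for every $l$.

Draw a random set $R\subseteq\Theta$ by including each type independently with probability
$$\alpha_\theta=\frac{x(\theta)}{p(\theta)-V(\theta-)},$$
where $\alpha_\theta=0$ if $x(\theta)=0$. Since $p\ge V$, we have $\alpha_\theta\le1$. Equality holds when $\theta\in Z$ and $x(\theta)>0$. Define
$$x_R=c\,\mathbf e_{\min R}+\sum_l\beta_l\,x^{a_l,\,R\cap(a_l,1]},$$
where a term involving an empty set is zero.

We first show that $\mathbb E[x_R]=x$. By construction, $V_{x_R}(m)$ is the value of $p$ at the largest element of $R\cap[0,m]$, or zero if there is none. Hence $W=\mathbb E[V_{x_R}]$ satisfies
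$$W(\theta)=\alpha_\theta\,p(\theta)+(1-\alpha_\theta)W(\theta-).$$
If $W(\theta-)=V(\theta-)$, the right side equals $V(\theta)$. Induction over the types gives $W=V$.

Next we show that $H$ fits every flat term, almost surely. Let $m\in Z$ with $m>a_l$. Just to the left of $m$, the function $V$ is constant and $p$ is strictly increasing. Since $V\le p$, this gives $V(m-)<p(m)=V(m)$. So $m$ is a type with $\alpha_m=1$. The positive mass that $H$ puts above $a_l$ therefore lies in $R$.

Finally, suppose $c>0$, and let $m\in Z$. Then $V(m)>0$, so there is a largest type $\theta\le m$ with $x(\theta)>0$. We have $V(\theta)=V(m)=p(m)\ge p(\theta)$, so $\alpha_\theta=1$ and $\min R\le m$. Thus $\mathbf e_{\min R}$ is captive under $H$.

The identity $x=\mathbb E[x_R]$ is the required decomposition. ∎

### 3.4 Efficiency and the Sender's Rent

An *allocation* specifies a purchase probability for each type and quality. A policy is *efficient* if no allocation makes the sender and all types weakly better off, and one of them strictly better off. It is *rent-free* if $U_S=\max_HU_S(H;x^*)$, which is the sender's payoff without data.

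We will use the following observation. If $H^*$ is optimal for $x^*$ and a policy is rent-free, then $H^*$ is optimal in each segment $(x,H)$. So is $(H+H^*)/2$. Applying Theorem 1 to this mixture shows that

$(*)$ each segment of a rent-free policy has a decomposition whose flat pieces are fitted by both $H$ and $H^*$.

**Theorem 2.** Fix $F$. An efficient rent-free policy exists for every finite population with thresholds in $(\mu,1)$ if and only if $\Omega=\{0,1\}$. For every other prior, there is a counterexample with two types.

*Proof.* Thresholds exceed $\mu$, so no type is ever captive.

The binary case is due to AMT, and we include the argument for completeness. Decompose $x^*$ into flat audiences $x^{0,S}$ fitted by $H^*$. In each, use the experiment supported on $\{0,\max S\}$. This also fits, so the policy is rent-free. Every user buys when $\omega=1$. The policy therefore maximizes $U_S+\sum_\theta v_\theta/\theta$ over all allocations, and so it is efficient.

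Now suppose $\Omega\ne\{0,1\}$. Choose $w\in(0,1)$ with $F([w,1))>0$, and put $Q=F([w,1])<1$. Let $M(q)$ be the mean of the top $q$-quantile of $F$. The restriction of $F$ to $[w,1]$ is nondegenerate. Hence $M$ is continuous and strictly decreasing near $Q$, with $M(Q)\in(\mu,1)$ and $F([M(Q),1])<Q$.

Choose $q_2<Q<q_1$ so close to $Q$ that the thresholds $\theta_i=M(q_i)$ satisfy
$$\mu<\theta_1<\theta_2<1,\qquad F([\theta_1,1])<q_2.$$
The number $q_i$ is the largest purchase probability that leaves type $\theta_i$ a nonnegative utility. Give both types positive mass, with $x^*(\theta_1)q_1>Q$. Without data, the sender then earns more than $Q$.

Suppose a policy is efficient and rent-free, and take a segment $(x,H)$ containing $\theta_2$. By $(*)$, both $H$ and $H^*$ fit some $x^{a,S}$ with $\theta_2\in S$. Thus $H$ has no mass above $\theta_2$, and this type gets zero. That is true in every segment containing $\theta_2$, so efficiency forces $H(\{\theta_2\})=q_2$ in each of them.

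The signal with mean $\theta_2$ must then pool the top $q_2$-quantile, which includes all qualities in $[\theta_1,1]$. It follows that $H(\{\theta_1\})=0$ and $H((a,1])=q_2$. By (1), $w\le a<\theta_1$. Applying (1) to $H^*$ yields
$$U_S(H^*;x^*)\le H^*((a,1])\le F([a,1])\le Q,$$
a contradiction. ∎

### 3.5 A Numerical Example: Three Quality Levels

Let $F$ be uniform on $\{0,\frac12,1\}$. One sixth of the users are skeptics with threshold $\frac9{10}$. The rest have threshold $\theta\in(\frac12,\frac34)$. Only flat audiences containing both types give users any surplus. With cut $a$, the surplus per skeptic is $(\theta-a)H(\{\frac9{10}\})$.

For $a=0$, the constraints $u_H(0)=\frac12$ and $u_H(\frac12)\le\frac16$ allow a largest atom of $(\frac12-\frac23\theta)/(\frac9{10}-\theta)$ at $\frac9{10}$. For $a=\frac12$, the largest atom is $\frac5{12}$. Both audiences use fewer than five other users per skeptic, so only skeptics are scarce. Corollary 1 gives
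$$\max U_P=\frac16\max\left\{\frac{5\theta(3-4\theta)}{3(9-10\theta)},\ \frac5{12}\Big(\theta-\frac12\Big)\right\}.$$

The experiment supported on $\{0,\theta\}$ is optimal for $x^*$ by Theorem 1, and it fits no audience with cut $\frac12$. By $(*)$, rent-free policies are limited to the first term. As $\theta\uparrow\frac34$, their value tends to zero, while the optimum tends to $\frac5{288}$. A platform that refuses to let the sender gain from data can thus lose almost all attainable user surplus.

## 4 Optimal Platform Policies

In this section $\Omega$ is finite, and all data are rational and listed explicitly.

### 4.1 Binary Action Space

Corollary 1 involves exponentially many flat audiences, each with its own polytope of experiments. They can nevertheless be optimized over jointly.

**Theorem 3.** With two user actions, for every rational $\varepsilon\in(0,1)$ one can construct, in time polynomial in the input size and $1/\varepsilon$, a system of linear inequalities whose variables include $(U_S,v')$ and which has the following properties.

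1. For every policy with payoffs $(U_S,v)$, there is a solution with the same $U_S$ and with $v'_\theta\ge(1-\varepsilon)v_\theta$ for every $\theta$.
2. From every rational solution, one can compute in polynomial time a policy with sender payoff $U_S$ and user payoffs $v\ge v'$.

This gives an FPTAS for $U_P$, for any nonnegative weighted sum of payoffs, and for the utility of the worst-off type. Exact bounds on the sender's payoff can be imposed as well. The sender best-responds exactly in the computed policy.

**Theorem 4.** With two user actions, computing the user-optimal value exactly is NP-hard, even when all types are equally likely.

### 4.2 Proof of Theorem 3

The difficulty is that a rounded experiment must still fit its audience exactly. We round separately on the two sides of the mean and then repair the mass and the mean.

**Upper parts.** Fix $x^{a,S}$ with $a\in\Omega\setminus\{1\}$. Put $Q=F([a,1])$ and $b=\mathbb E[\omega\mid\omega\ge a]>a$. An *upper part* is a nonnegative measure $h$ on $S\cup\{a\}$ with mass $Q$, mean $b$, and $u_h\le u_F$ on $[a,1]$.

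A fitting $H$ gives an upper part: restrict $H$ to $(a,1]$ and put the missing mass, which is nonnegative by (1), at $a$. Conversely, an upper part gives the fitting experiment $H=h+F|_{[0,a)}$. In both directions $u_H=u_h$ on $[a,1]$.

It suffices to impose $u_h\le u_F$ at the points of $\Omega\cap[a,1]$, so upper parts form a polytope. By splitting pieces, we may restrict attention to its vertices. These have polynomial bit length, uniformly in $a$ and $S$.

Divide $S\cup\{a\}$ into two *sides*: the points below $b$, and the points at or above $b$. Both are nonempty if an upper part exists. List either side from its outer end toward $b$ as $t_0,\dots,t_l$, and put $t_{l+1}=b$. Define
$$C_j=h(t_0)+\dots+h(t_j),\qquad E_0=0,\qquad E_{j+1}=E_j+C_j|t_{j+1}-t_j|.\tag{2}$$
Then $E_{l+1}$ is the absolute first moment of that side about $b$. The mean is $b$ exactly when the two moments agree. For a measure with mass $Q$ and mean $b$,
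$$u_h(t_j)=Q(b-t_j)^++E_j\qquad(j\le l).\tag{3}$$

**Certificates.** Let $n=|\Theta|$, $\eta=\varepsilon/(6n+6)$ and $\gamma=(1+\eta)^{n+1}$, so that $\gamma^{-6}\ge1-\varepsilon$. Write $\lceil\cdot\rceil$ for rounding up to an integer power of $1+\eta$, with $\lceil0\rceil=0$. Let $\Gamma$ consist of $0$ and these powers in $[2^{-L},1]$, where $L$ is a sufficiently large polynomial in the input size.

Suppose both sides are nonempty. A *certificate* for $(a,S)$ assigns to each side numbers $c_0\le\dots\le c_l$ and
$$e_0=0,\qquad e_{j+1}=\big\lceil e_j+c_j|t_{j+1}-t_j|\big\rceil,$$
with $c_j,e_j\in\Gamma$ for $j\le l$. Put $\tilde u(t_j)=Q(b-t_j)^++e_j$ for $j\le l$. We require:

- **(C1)** The two values of $c_l$ sum to at most $Q$.
- **(C2)** Each of the two values of $e_{l+1}$ is at most $\gamma^2$ times the other.
- **(C3)** Between adjacent points of $S\cup\{a\}$, the chord of $\tilde u$ lies weakly below $u_F$.

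If $\hat E_j$ is obtained from (2) with $c_j$ in place of $C_j$, induction gives
$$\hat E_j\le e_j\le\gamma\hat E_j.\tag{4}$$

**Lemma 3.** For every vertex upper part $h$, there is a certificate with $\tilde u\ge\gamma^{-2}u_h$ on $S$.

*Proof.* Let $c_j$ be $C_j/\gamma$ rounded down to a power of $1+\eta$, keeping zeros. Then $\gamma^{-2}C_j\le c_j\le\gamma^{-1}C_j$. By (4), $\gamma^{-2}E_j\le e_j\le E_j$. Conditions (C1)–(C3) and the bound now follow from the properties of $h$ and (3). All nonzero entries are at least $2^{-L}$, because $h$ has polynomial bit length. ∎

**Lemma 4.** From every certificate one can compute an upper part with $u_h\ge\gamma^{-4}\tilde u$ on $S$.

*Proof.* On each side, take the measure with cumulative masses $c_j$. By (C2) and (4), the two moments are within a factor $\gamma^3$ of each other, or are both zero. Scale down the side with the larger moment until they agree.

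By (C1), the total mass is at most $Q$. Put the missing mass on the two innermost points, in proportions that give it mean $b$. This changes no $E_j$ with $j\le l$.

The resulting measure $h$ has mass $Q$ and mean $b$, and satisfies $\gamma^{-4}e_j\le E_j\le e_j$ for $j\le l$. By (3), $\gamma^{-4}\tilde u\le u_h\le\tilde u$ on $S\cup\{a\}$. The function $u_h$ is affine between adjacent points and zero beyond the last. So (C3) gives $u_h\le u_F$ on $[a,1]$. ∎

*Proof of Theorem 3.* For each cut $a\in\Omega\setminus\{1\}$, form a graph with nodes $(s,c,e)$, where $s\in\{a\}\cup(\Theta\cap(a,1])$ and $c,e\in\Gamma$. For $s<s'$, draw an arc from $(s,c,e)$ to $(s',c',e')$ if (C3) holds for this pair and one of the following holds:

- $s'<b$, $c\le c'$ and $e'=\lceil e+c(s'-s)\rceil$;
- $s\ge b$, $c'\le c$ and $e=\lceil e'+c'(s'-s)\rceil$;
- $s<b\le s'$, and (C1) and (C2) hold with these as the innermost points.

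Join a source to the nodes with $s=a$ and $e=0$. Join the nodes with $s\ge b$ and $e=0$ to a sink. The graph is acyclic and can be built in polynomial time. Its source–sink paths are exactly the certificates with cut $a$, over all sets $S$.

A unit of flow on an arc into $(s',c',e')$ from $(s,c,e)$ uses mass $s'-s$ of type $s'$. It credits that type with utility $\gamma^{-4}(s'-s)\tilde u(s')$. A unit of flow leaving the source credits the sender with $u_F(a)$. Add the captive variables $\kappa_\theta$ of Corollary 1 with their exact payoffs. Impose nonnegativity and flow conservation, and require the total mass used of each type $\theta$ to be $x^*(\theta)$. Let $(U_S,v')$ be the total credits.

The first property follows from Corollary 1, Lemma 3 and $\gamma^{-6}\ge1-\varepsilon$. For the second, decompose the flow into polynomially many paths and apply Lemma 4 to each. By Lemma 1, every resulting experiment is exactly optimal for its segment. ∎

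### 4.3 Beyond Binary Action Space

Now let the user choose a quantity in $\{0,\dots,J\}$, so that there are $J+1$ actions. A type is a list of thresholds $\theta^1\le\dots\le\theta^J$ in $(0,1]$. The $j$-th unit gives the user $\omega-\theta^j$ and gives the sender $1$.

The *threshold measure* of an audience $x$ is
$$y=\sum_\theta x(\theta)\sum_{j}\mathbf e_{\theta^j}.$$
The user buys every unit whose threshold is at most the posterior mean. So the sender's payoff and total user utility are those of the two-action audience $y$. In particular, $H$ is optimal for $x$ if and only if $y$ decomposes as in Theorem 1.

However, the pieces need not be audiences that the platform can form, because a user's thresholds must stay in one segment. With few quality levels this causes no computational difficulty.

**Proposition 1.** For every fixed $|\Omega|$, a user-optimal policy can be computed in polynomial time, with any number of actions.

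With many quality levels, one additional action changes the answer.

**Theorem 5.** With three user actions and $|\Omega|$ part of the input, the user-optimal value has no FPTAS unless P = NP.

## 5 Discussion

With linear preferences, flat audiences play the role in persuasion that equal-revenue markets play in pricing. The welfare conclusions of the two theories differ once quality is not binary. Serving users well may require moving the cut away from the one the uninformed sender would choose, and this gives her a rent.

The decomposition also explains why the number of actions matters. With two actions, each flat piece can be made a separate segment, and the problem is approximated by a flow. With three actions, each user ties two thresholds together, and these ties can encode a satisfiability problem.

Several questions remain. Theorem 5 does not exclude a constant-factor approximation, or a scheme that is polynomial for each fixed accuracy. Our algorithms require finite quality support, although Theorems 1 and 2 do not. We also leave open the case of preferences that depend on more than the posterior mean.

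## A Omitted Proofs

### A.1 Proof of Lemma 2

Label each signal that leads to a sale by the highest type that buys. The sender's value is then the maximum of $\sum_\theta V_x(\theta)\,\mathbb E[\pi_\theta(\omega)]$ over measurable functions $\pi_\theta\ge0$ with $\sum_\theta\pi_\theta\le1$, subject to
$$\mathbb E[(\omega-\theta)\pi_\theta(\omega)]\ge0\qquad(\theta\in\Theta).$$
These finitely many constraints have Lagrange multipliers $\lambda_\theta\ge0$. For finite $\Omega$, this is linear programming duality. Otherwise $\max\Theta<1$, and dividing the qualities above $\max\Theta$ equally among the labels verifies Slater's condition.

Maximizing the Lagrangian pointwise shows that the value is $\int p\,dF$, where
$$p(m)=\max\Big\{0,\ \max_\theta\big[V_x(\theta)+\lambda_\theta(m-\theta)\big]\Big\}.$$
This function is nondecreasing, convex and at least $V_x$. For finite $\Omega$, replace it by its linear interpolation on $\Omega$, which is weakly larger and has the same integral. ∎

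### A.2 Proof of Theorem 4

We reduce from PARTITION (Karp, 1972): given positive integers $n_1,\dots,n_N$, decide whether $\sum_i\pm n_i=0$ for some choice of signs. We use a quality interval $[0,T]$ and unnormalized type masses. Normalizing them multiplies user welfare by a known constant.

**Construction.** Let $k=2N+2$. For $1\le j\le k$, put $d_j=2$ if $j$ is odd and $d_j=1$ if $j$ is even. Set
$$r_0=0,\quad r_j=d_1+\dots+d_j,\quad D=r_k,\quad K=21D,\quad T=3D,\quad \Lambda=4K^k.$$
For $2\le j\le k$, let $t_j=r_j-\frac23=(d_{j-1}r_{j-1}+d_jr_j)/3$.

Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $K^j$ on $[r_{j-1},r_j]$. On $[0,D]$, let $f$ interpolate linearly the following values:

- $f=\varphi$ at $0$, $r_1$, $r_k$ and every $t_j$;
- $f(r_j)=\varphi(r_j)+1$ for $1<j<k$.

Extend $f$ to $[D,T]$ with slope $\Lambda/2$. The slopes of $f$ on $[0,D]$ differ from those of $\varphi$ by at most $3$ and do not fall at any $t_j$, so $f$ is convex. Define $F$ on $[0,T]$ by $\Lambda\int(r-\omega)^+dF(\omega)=f(r)$. Its support contains $0$ and lies in the listed points together with $T$. It has mass $\frac12$ at $T$, so $\mu>D$.

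The types consist of $T$ and $k$ *clusters*. If $j=1$ or $j$ is even, cluster $j$ is $\{r_j\}$. If $j=2i+1$ with $i\ge1$, it is $\{r_j\pm\delta n_i/K^{j+1}\}$. Each type has mass $1$.

Below, all constants in $O(\cdot)$ are independent of $\delta$ and at most exponential in a polynomial of the input length. A sufficiently small $\delta>0$ can therefore be chosen with polynomial bit length.

**The objective.** For an experiment $H$, put $P(r)=\Lambda\int(r-m)^+dH(m)$. This function is nonnegative, nondecreasing, $\Lambda$-Lipschitz and at most $f$. Relative to no information, a type $\theta\le D$ gains $P(\theta)/\Lambda$. Captive users and type $T$ gain nothing. If $H$ fits $x^{a,S}$, then $P$ is affine between adjacent points of $S\cup\{a\}$. For such a triple $(a,S,H)$ with $a\in\Omega$, define
$$\Phi=\sum_{s\in S\setminus\{T\}}x^{a,S}(s)P(s),\qquad \Phi^*=\sum_jd_j\varphi(r_j).$$

Since $\mu>D$, every fitted flat audience contains $T$, with mass at least $2D$. By Corollary 1, the total gain of a policy is at most $\max\Phi/(2D\Lambda)$. Conversely, a triple with $D\in S$ yields the gain $\Phi/(2D\Lambda)$: use it with weight $1/(2D)$ and leave the remaining users captive. It therefore suffices to prove two claims.

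- If no partition exists, every triple has $\Phi\le\Phi^*-\delta/2+O(\delta^2)$.
- If a partition exists, some triple with $D\in S$ has $\Phi\ge\Phi^*-O(\delta^2)$.

**Step 1: if $S$ misses a cluster, then $\Phi<\Phi^*-1$.** Let $i$ be the last cluster missed. On $[0,D]$ we have $P\le\varphi+1$, and $\varphi(r_j)+1\le5K^j$. Each cluster $j\ge i+2$ contributes at most $d_j(\varphi(r_j)+1)+O(\delta)$. There are three cases.

If $i=k$, then $\Phi\le5DK^{k-1}+O(\delta)$, whereas $\Phi^*\ge21DK^{k-1}$.

If $i<k$ and $a\ge r_i$, the bound above also holds for cluster $i+1$, and lower clusters contribute nothing. Hence $\Phi\le\Phi^*-d_1\varphi(r_1)+D+O(\delta)$.

If $i<k$ and $a<r_i$, then $a\le r_i-\frac23$. So $P$ is affine from $r_i-\frac23$ to the first point of $S$ in cluster $i+1$, with slope at most $\frac32P(r_i)$. On that cluster, $P\le4P(r_i)+O(\delta)\le20K^i+O(\delta)$. The clusters up to $i+1$ therefore contribute at most $20DK^i+O(\delta)$. Their terms in $\Phi^*$ total at least $K^{i+1}=21DK^i$. Hence $\Phi\le\Phi^*-DK^i+D+O(\delta)$.

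**Step 2: the upper bound.** Suppose $S$ meets every cluster, so that $a=0$. Let $\ell_j$ and $w_j$ be the lowest and highest points of $S$ in cluster $j$. Put
$$\xi_j=w_j-r_j,\qquad e_j=P(\ell_j)-\varphi(r_j),\qquad X=\sum_{j\text{ odd}}K^{j+1}\xi_j=\delta\sum_i\pm n_i.$$
Write $\rho$ for any error of order $O(\delta^2+\delta\max_j|e_j|)$.

Cluster $j$ has mass $d_j+\xi_j-\xi_{j-1}$, where $\xi_0=0$. All but $O(\delta)$ of this mass is at $\ell_j$. Summation by parts gives
$$\Phi-\Phi^*=\sum_jd_je_j-X+\rho.\tag{5}$$

Since $P\le f$, we have $e_1\le0$ and $e_k\le0$. For $j\ge2$, subtract from $P$ the $j$-th affine piece of $\varphi$. The difference is affine on $[w_{j-1},\ell_j]$ and nonpositive at $t_j$. Its endpoint values are at least $e_{j-1}-K^j\xi_{j-1}$ and $e_j-K^j\xi_j$. The weights expressing $t_j$ as an average of these endpoints are within $O(\delta)$ of $d_{j-1}/3$ and $d_j/3$. Therefore
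$$d_{j-1}e_{j-1}+d_je_j\le K^j(d_{j-1}\xi_{j-1}+d_j\xi_j)+\rho.\tag{6}$$

Sum (6) over even $j$. Separately, sum it over odd $j\ge3$ and add $d_1e_1\le0$ and $d_ke_k\le0$. This gives
$$\sum_jd_je_j\le2X+\rho,\qquad\sum_jd_je_j\le2X/K+\rho.\tag{7}$$
Together with (5), these imply $\Phi\le\Phi^*-|X|/2+\rho$.

It remains to bound $\rho$ when $\Phi\ge\Phi^*-\delta$. Since $e_j=O(1)$, we have $\rho=O(\delta)$. Then (5) gives $\sum_jd_je_j\ge-O(\delta)$. In each of the two summations leading to (7), every left-hand side is at most $O(\delta)$. Each is therefore $O(\delta)$ in absolute value. Starting from $e_1$, we obtain $e_j=O(\delta)$ for every $j$, and so $\rho=O(\delta^2)$. If no partition exists, then $|X|\ge\delta$, which proves the first claim.

**Step 3: the lower bound.** Suppose a partition exists. Choose one point $w_j$ in each cluster so that $X=0$, and let $S$ consist of these points and $T$. Put $P=\varphi$ on $[0,r_1]$. For $j=2,\dots,k$, continue $P$ affinely from $w_{j-1}$ to $w_j$ through the point $(t_j,\varphi(t_j))$.

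Then $e_1=0$, every $e_j$ is $O(\delta)$, and (6) holds with equality. The two summations give $\sum_{j\le k}d_je_j=O(\delta^2)$ and $\sum_{j<k}d_je_j=O(\delta^2)$. Hence $e_k=O(\delta^2)$. If $e_k>0$, tilt the last piece down so that $P(D)=f(D)$. Finally, continue $P$ affinely to $(T,f(T))$.

The slopes of $P$ are within $O(\delta)$ of $K,\dots,K^k,\Lambda/2$. So $P$ is convex, with slopes in $[0,\Lambda]$. It is at most $f$ on $\Omega$, hence everywhere, and it agrees with $f$ at $0$ and $T$. It therefore represents an experiment supported on $\{0\}\cup S$, which fits $x^{0,S}$. By (5), $\Phi\ge\Phi^*-O(\delta^2)$. ∎

### A.3 Proof of Proposition 1

Let $G$ consist of $\Omega$ and all thresholds. Split each posterior mean between the adjacent points of $G$, preserving its mean. This replaces $u_H$ by its interpolation on $G$, which is still at most $u_F$. It preserves user utilities and does not lower the sender's payoff. So we may restrict attention to experiments supported on $G$.

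These experiments form a polytope defined by nonnegativity and at most $|\Omega|+1$ other constraints. For fixed $|\Omega|$, its vertices can be listed in polynomial time. An optimal experiment is a mixture of optimal vertices, and segments using the same vertex can be merged.

Introduce an audience $x^H\ge0$ for each vertex $H$. Require $\sum_Hx^H=x^*$ and $U_S(H;x^H)\ge U_S(H';x^H)$ for all vertices $H,H'$. Maximizing user utility under these constraints is a linear program of polynomial size. ∎

### A.4 Proof of Theorem 5

We reduce from positive 2-in-4 SAT, which is NP-complete by Schaefer's (1978) dichotomy theorem. Each clause lists four variables, and exactly two of them must equal $1$. The complement of a solution is also a solution. Let $h_v\ge1$ be the number of occurrences of variable $v$, and put $A=\frac12\sum_vh_v$.

**Construction.** Starting at $0$, lay out consecutive intervals as follows.

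- For each variable $v$, place an interval of length $1$ ending at $b_v$. Follow it by an interval of length $2h_v$ with midpoint $g_v$ and right end $c_v$.
- For each occurrence $o$, place an interval of length $1$ ending at $r_o$.
- For each clause $C$, place an interval of length $2$ ending at $r_C$.

Let $G$ be the set of right ends and $T$ the total length. Note that $1\in G$. The prior gives weight $1$ to each point of $\{0\}\cup G$ and weight $\epsilon=1/(400T^2)$ to each $g_v$. We leave the prior, the quality scale and the population unnormalized, which does not affect approximation ratios.

For each occurrence $o$ of $v$ in $C$, include the types $(g_v,r_o)$ and $(r_o,r_C)$, each with mass $\frac12$. For each variable, include $(b_v,b_v)$ with mass $\frac12$ and $(c_v,c_v)$ with mass $\frac34h_v$. The threshold measure $y^*$ has total mass $T$, with $y^*(1)=1$ and $y^*(g_v)=h_v/2$.

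Put $L_H=u_F-u_H\ge0$. The *loss* of a policy is $\sum_i\sum_ry^i(r)L_{H^i}(r)$, where $y^i$ is the threshold measure of segment $i$. User welfare equals full-information welfare minus the loss, and full-information welfare is at most $2T^3$. We show that a satisfiable instance admits loss $\epsilon A$, and that loss at most $\epsilon(A+\frac1{100})$ implies satisfiability. The relative gap is at least inverse polynomial, so an FPTAS would decide satisfiability.

**From a solution to a policy.** Given a solution $z$, form an audience with mass $z_v$ on each type $(g_v,r_o)$ and mass $1-z_v$ on the corresponding type $(r_o,r_C)$. Add mass $\frac12$ on $(b_v,b_v)$ and mass $h_v(2-z_v)/2$ on $(c_v,c_v)$. Its threshold measure is $x^{0,S}$, where $S=G\cup\{g_v:z_v=1\}$.

Disclose quality fully, with one exception. Whenever $z_v=0$, pool the quality $g_v$ with weight $\epsilon h_v$ of the quality $b_v-1$. This pool has mean $b_v$, so the experiment fits. The only threshold affected by the pool is $b_v$, which loses $\epsilon h_v$. Use this segment and the one for $1-z$, each with weight $\frac12$. They add up to the population, and the loss is $\epsilon A$.

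**From a policy to a solution.** Suppose the loss is at most $\epsilon(A+\frac1{100})\le\epsilon T$. Decompose each $y^i$ by Theorem 1, with cuts in $\Omega$. All cuts and thresholds are integers, so every positive mass in a flat audience is at least $1$. Call a flat piece *regular* if $G\cap(a,T]\subseteq S$, and *perfect* if it is regular and $a=0$.

*Almost all mass is in perfect pieces.* Consider a flat piece that misses some $q\in G\cap(a,T]$. If $q>\max S$, then $L_H(\max S)\ge1$. Otherwise $s<q<s'$ for adjacent points of $S\cup\{a\}$. The function $u_H$ is affine on $[s,s']$, while the chord of $u_F$ exceeds $u_F(q)$ by at least
$$\frac{(q-s)(s'-q)}{s'-s}\ge\frac12.$$
Since $L_H(a)=0$, some point of $S$ has $L_H\ge\frac12$. A captive unit mass loses at least $1$, because quality $0$ has weight $1$.

Thus the pieces other than regular flat ones have total weight at most $2\epsilon T$. Per unit of weight, each has mass at most $1$ at threshold $1$. A regular piece with $a>0$ has no mass there. Hence perfect pieces have total weight $B\ge1-2\epsilon T$. All other pieces together have mass $T(1-B)\le2\epsilon T^2$.

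*Some segment is almost integral.* In segment $i$, let $B_i$ be the weight of the perfect pieces and $N_i$ the mass of the other pieces. Let $z_{iv}\le B_i$ be the weight of the perfect pieces containing $g_v$. Put $\psi_{iv}=z_{iv}$ if $z_{iv}<B_i$, and $\psi_{iv}=0$ otherwise.

If $z_{iv}<B_i$, then $H^i$ fits a perfect piece without $g_v$. So $u_{H^i}$ is affine on $[b_v,c_v]$, which gives
$$L_{H^i}(b_v)+L_{H^i}(c_v)\ge\epsilon h_v.$$
Every perfect piece of the segment bears this loss, because all of them share the experiment $H^i$. Also $\sum_iz_{iv}\le\frac12$, since $y^*(g_v)=h_v/2$. Therefore
$$\frac{\text{loss}}{\epsilon}\ \ge\ \sum_{i,v}h_v(B_i-z_{iv}+\psi_{iv})\ \ge\ A-2A(1-B)+\sum_{i,v}h_v\psi_{iv}.$$
Using $2A\le T$, we obtain
$$\sum_i\Big(N_i+\sum_vh_v\psi_{iv}\Big)\le\frac1{100}+4\epsilon T^2=\frac1{50}.$$
Since $B\ge0.99$, some segment has $B_i>0$ and $N_i+\sum_vh_v\psi_{iv}\le B_i/40$. Rescale this segment so that $B_i=1$.

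*Rounding.* Set $z_v=1$ if $z_{iv}=1$, and $z_v=0$ otherwise. Let $\alpha_o$ and $\beta_o$ be the segment's masses of the types $(g_v,r_o)$ and $(r_o,r_C)$. Counting mass at the thresholds $r_o$ shows that each $\alpha_o+\beta_o$ is at least $1$, and that the excesses total at most $\frac1{40}$.

If $z_v=1$, the masses $\alpha_o$ over the occurrences of $v$ sum to at least $h_v$. So each corresponding $\beta_o$ is at most $\frac1{40}$. If $z_v=0$, these masses sum to at most $h_v\psi_{iv}+N_i\le\frac1{40}$. In both cases,
$$|\beta_o-(1-z_v)|\le\tfrac1{40}.$$
Counting mass at $r_C$ gives $\sum_{o\in C}\beta_o\in[2,2+\frac1{40}]$. The number of zeros in each clause is therefore within $\frac18$ of $2$, and so it equals $2$. Hence $z$ is a solution. ∎
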